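\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{A short convergence proof for flexible forward improvement iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Christensen, Irle and Lemburg showed that forward improvement iteration with a
variable look-ahead window converges monotonically to an optimal stopping rule.
We give a short proof under their assumptions: the underlying process is a
countable Markov chain with state-dependent discounting, and expected rewards
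exist and are continuous along non-decreasing sequences of stopping rules.
The key observation is that an iteration with window $k$ splits into $k$
improvements, each justified by looking just one step ahead. A single comparison
lemma then yields both monotonicity and optimality.
\end{abstract}

\section{Introduction}
Let $Z$ be a Markov chain on a countable state space. The subject of this note
is the stopping problem
\[
\sup_\tau \E\Bigl(\Bigl(\prod_{i=0}^{\tau-1}\alpha(Z_i)\Bigr)g(Z_\tau)
\Bigm| Z_0=z\Bigr),
\]
in which stopping may be restricted to a given set $B^0$. Forward improvement
iteration searches for an optimal stopping set by discarding states. Given a
candidate set $B$ and a window $k$, it keeps a state of $B$ if stopping there is
at least as good as waiting $l$ steps and then stopping on the next visit to
$B$, for every $l=1,\dots,k$. The states that are kept form the next candidate
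$B^{*k}$. \citet{CIL} allow the window to change between iterations. Assuming
that expected rewards exist and are continuous along non-decreasing sequences of
stopping rules, they prove that no iteration lowers the expected reward and that
the limiting set is optimal.

The difficulty in their proof comes from windows $k>1$. A rule that waits $l$
steps can run past the first visit to $B^{*k}$. They therefore truncate this
rule, split up the event on which the truncation takes effect, and iterate the
resulting map on stopping rules. A second iterative construction is needed for
optimality.

We avoid both constructions by opening the window one step at a time,
\[
B\supseteq B^{*1}\supseteq B^{*2}\supseteq\dots\supseteq B^{*k}.
\]
It turns out that a state lost between $B^{*j}$ and $B^{*(j+1)}$ already fails
the \emph{one-step} test relative to $B^{*j}$. So it suffices to compare
stopping now with waiting one step. One lemma does this, and the same lemma with
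its inequalities reversed gives optimality. Apart from the two assumptions, the
proof uses only the Markov property. In particular, it needs no result from the
theory of optimal stopping.

\subsection{Some related literature}
The algorithm is a form of the policy iteration of \citet{Howard}. With window
one it is due to \citet{Irle80,Irle06}. \citet{MV} treat that case for chains in
continuous time, and \citet{Presman} solves stopping problems by a related
sequence of modifications of the reward.

Look-ahead windows were used by \citet{KS} and \citet{BS} for a finite horizon,
where backward induction is available. The thesis of \citet{Lemburg} combines
these variants in one algorithm. \citet{DLSV} treat an infinite horizon for
non-negative rewards that vanish after a finite random time and whose supremum
has a moment of some order greater than one. They obtain the improvement step by
truncating the reward, applying the theorem of Kolodko and Schoenmakers, and
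passing to the limit. Their Proposition~8 and Corollary~9 are counterparts of
the two inequalities in Proposition~\ref{prop:window} below.

Several of our ingredients are familiar. Lemma~\ref{lem:compare} is the usual
sub- and supermartingale argument, written in terms of entrance times. The
optimality proof is a verification by an excessive majorant, see
\citet{Shiryaev}. For window one, both arguments appear in Section~3 of the
preprint of \citet{MV}. The passage from the iterates to their limit is taken
from \citet{CIL}. Our contribution is the proof of
Proposition~\ref{prop:window}, which reduces an arbitrary window to one-step
comparisons, and the resulting short route to the full theorem.

\subsection{Structure of the paper}
Section~\ref{sec:setting} fixes the notation and states the theorem.
Section~\ref{sec:step} deals with a single iteration, and
Section~\ref{sec:proof} completes the proof.

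\section{Setting and main result}\label{sec:setting}
The setting is that of \citet{CIL}. The process $(Z_n)_{n\in\N_0}$ is a
time-homogeneous Markov chain with respect to a filtration $(\A_n)_{n\in\N_0}$,
its state space $S$ is countable, and $\E_z$ denotes expectation given $Z_0=z$.
For $g:S\to\R$ and $\alpha:S\to[0,1]$ put
\[
\beta_n:=\prod_{i=0}^{n-1}\alpha(Z_i),\qquad
X_n:=\beta_n\,g(Z_n),\qquad
X_\infty:=\limsup_{n\to\infty}X_n .
\]
Let $\T$ be the set of stopping rules with values in $\N_0\cup\{\infty\}$.
Throughout, we assume for every $z\in S$:
\begin{itemize}
\item[(A1)] $\E_zX_\tau$ exists in $[-\infty,\infty]$ for all $\tau\in\T$.
\item[(A2)] $\E_zX_{\sigma_n}\to\E_zX_\sigma$ whenever $\sigma_n\in\T$ and
$\sigma_n\uparrow\sigma$.
\end{itemize}
By (A1), each $X_\tau$ has conditional expectations, possibly infinite, which
are monotone and satisfy the tower property. We use the conventions
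$0\cdot(\pm\infty)=0$ and $\inf\emptyset=\infty$.

For $B\subseteq S$, $\sigma\in\T$ and $l\in\N_0$ let
\begin{gather*}
\T(B):=\{\tau\in\T\;;\;Z_\tau\in B\text{ on }\{\tau<\infty\}\},\\
\tau_\sigma(B):=\inf\{n\ge\sigma\;;\;Z_n\in B\},\qquad
h_l^B(z):=\E_zX_{\tau_l(B)} .
\end{gather*}
An iteration with window $k$ replaces $B$ by
\[
B^{*k}:=\{z\in B\;;\;g(z)\ge h_l^B(z)\text{ for }l=1,\dots,k\},
\]
and we set $B^{*0}:=B$. Given $B^0\subseteq S$ and windows
$\kappa:\N\to\N=\{1,2,\dots\}$, the algorithm produces
\[
B^k:=(B^{k-1})^{*\kappa(k)}\quad(k\in\N),\qquad F:=\bigcap_{k\in\N_0}B^k .
\]

\begin{thm}[{\citealp[Theorem~2.2]{CIL}}]\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}. For every $z\in S$, the rule $\tau_0(F)$
maximizes $\E_zX_\tau$ over $\tau\in\T(B^0)$. Furthermore,
\begin{gather}
\tau_0(B^k)\le\tau_0(B^{k+1})\quad\text{for all }k\in\N_0,\label{eq:T1}\\
\lim_{k\to\infty}\tau_0(B^k)=\tau_0(F),\label{eq:T2}\\
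\E_zX_{\tau_0(B^k)}\le\E_zX_{\tau_0(B^{k+1})}
\quad\text{for all }k\in\N_0,\ z\in S.\label{eq:T3}
\end{gather}
\end{thm}

\section{One-step improvement}\label{sec:step}
We first record three basic facts. Directly from the definitions,
\begin{equation}\label{eq:onoff}
h_0^B=g\ \text{ on }B,\qquad h_0^B=h_1^B\ \text{ on }S\setminus B .
\end{equation}
Next, $X_{\tau_{n+l}(B)}$ is $\beta_n$ times the value of $X_{\tau_l(B)}$ along
the shifted path $(Z_{n+i})_{i\in\N_0}$. By the definition of $X_\infty$, this
includes the case of an infinite entrance time. The Markov property, applied to
positive and negative parts on each event $\{\sigma=n\}$, therefore gives for
all $\sigma\in\T$
\begin{equation}\label{eq:markov}
\E_z\bigl(X_{\tau_{\sigma+l}(B)}\bigm|\A_\sigma\bigr)
=\beta_\sigma\,h_l^B(Z_\sigma)\quad\text{a.s.\ on }\{\sigma<\infty\}.
\end{equation}
For $\sigma\equiv1$ we get
$h_{l+1}^B(z)=\E_z\bigl(\alpha(z)h_l^B(Z_1)\bigr)$. Hence, for all
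$A,B\subseteq S$,
\begin{equation}\label{eq:shift}
h_l^B\le h_0^A\quad\Longrightarrow\quad h_{l+1}^B\le h_1^A .
\end{equation}
Here and below, an inequality between functions is meant on all of $S$ unless a
subset is named.

The following lemma says that if waiting one step never hurts before time
$\sigma$, then neither does waiting until $\sigma$.

\begin{lemma}\label{lem:compare}
Let $A\subseteq S$ and $\sigma\in\T$. If $h_0^A(Z_n)\le h_1^A(Z_n)$ on
$\{n<\sigma\}$ for all $n\in\N_0$, then
\[
h_0^A(z)\le\E_zX_{\tau_\sigma(A)}\quad\text{for all }z\in S.
\]
The statement remains true if both signs $\le$ are replaced by $\ge$.
\end{lemma}

\begin{proof}
The rules $\sigma_n:=\tau_{\sigma\wedge n}(A)$ increase from
$\sigma_0=\tau_0(A)$ to $\tau_\sigma(A)$. On $\{\sigma\le n\}\in\A_n$ we have
$\sigma_n=\sigma_{n+1}$. On $\{n<\sigma\}$ we have $\sigma_n=\tau_n(A)$ and
$\sigma_{n+1}=\tau_{n+1}(A)$, so there \eqref{eq:markov} gives
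\[
\E_z(X_{\sigma_n}\mid\A_n)=\beta_nh_0^A(Z_n)
\le\beta_nh_1^A(Z_n)=\E_z(X_{\sigma_{n+1}}\mid\A_n).
\]
Thus $\E_zX_{\sigma_n}$ is non-decreasing in $n$. It starts at $h_0^A(z)$ and
tends to $\E_zX_{\tau_\sigma(A)}$ by (A2). The reversed case is proved in the
same way.
\end{proof}

We now enlarge the window step by step.

\begin{proposition}\label{prop:window}
For all $B\subseteq S$ and $j\in\N_0$,
\[
h_j^B\le h_0^{B^{*j}}\le h_0^{B^{*(j+1)}} .
\]
In particular, $h_0^B\le h_0^{B^{*k}}$ for every $k\in\N$.
\end{proposition}

\begin{proof}
The first inequality is trivial for $j=0$. Assuming it for some $j$, we derive
the second inequality for $j$ and then the first for $j+1$. Write
\[
A:=B^{*j},\qquad C:=B^{*(j+1)}=\{z\in A\;;\;g(z)\ge h_{j+1}^B(z)\}.
\]
From $h_j^B\le h_0^A$ and \eqref{eq:shift} we get $h_{j+1}^B\le h_1^A$.
Therefore
\[
h_0^A=g<h_{j+1}^B\le h_1^A\quad\text{on }A\setminus C,
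\]
while $h_0^A=h_1^A$ outside $A$. So $h_0^A\le h_1^A$ outside $C$, and
Lemma~\ref{lem:compare} applies with $\sigma=\tau_0(C)$. Since $C\subseteq A$,
we have $\tau_\sigma(A)=\sigma$, and the lemma yields $h_0^A\le h_0^C$. This is
the second inequality. By \eqref{eq:shift} it implies $h_1^A\le h_1^C$, so
\[
h_{j+1}^B\le h_1^A\le h_1^C=h_0^C\quad\text{outside }C,\qquad
h_{j+1}^B\le g=h_0^C\quad\text{on }C.
\]
This is the first inequality for $j+1$.
\end{proof}

The induction relies on the window having no gaps. The next example, which is
not needed for the proof, shows that this cannot be dispensed with.

\begin{example}
Let $B=S=\{0,\dots,4\}$, $Z_{n+1}=(Z_n+1)\wedge4$, $\alpha\equiv1$ and
$(g(0),\dots,g(4))=(2,1,0,3,0)$. If only the distances $l=1$ and $l=3$ are
tested, the states that are kept form $C=\{1,3,4\}$, and
$h_0^C(0)=1<2=h_0^B(0)$.
\end{example}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
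\begin{proof}
Fix $l\in\N_0$. As the sets $B^k$ decrease to $F$, the times $\tau_l(B^k)$ are
non-decreasing in $k$ and at most $\tau_l(F)$. If their limit $m$ is finite,
they equal $m$ for all large $k$, so that $Z_m\in F$ and $\tau_l(F)\le m$. Hence
$\tau_l(B^k)\uparrow\tau_l(F)$. This contains \eqref{eq:T1} and \eqref{eq:T2},
and by (A2) it gives $h_l^{B^k}\to h_l^F$ pointwise. Inequality \eqref{eq:T3} is
Proposition~\ref{prop:window} with $B=B^k$.

For optimality, we note that
\begin{equation}\label{eq:majorant}
g\le h_0^F\ \text{ on }B^0,\qquad h_0^F\ge h_1^F\ \text{ on }S .
\end{equation}
Indeed, on $B^0$ we have $g=h_0^{B^0}\le\lim_kh_0^{B^k}=h_0^F$ by \eqref{eq:T3}.
On $F$ we have $h_0^F=g\ge h_1^{B^k}$ for every $k$, because
$F\subseteq B^{k+1}\subseteq(B^k)^{*1}$, and we let $k\to\infty$. Outside $F$ we
have $h_0^F=h_1^F$ by \eqref{eq:onoff}.

Now let $\sigma\in\T(B^0)$ and $z\in S$. On $\{\sigma<\infty\}$, the first part
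of \eqref{eq:majorant} and \eqref{eq:markov} give
\[
X_\sigma=\beta_\sigma g(Z_\sigma)\le\beta_\sigma h_0^F(Z_\sigma)
=\E_z\bigl(X_{\tau_\sigma(F)}\bigm|\A_\sigma\bigr),
\]
and on $\{\sigma=\infty\}$ we have $X_\sigma=X_{\tau_\sigma(F)}$. By the second
part of \eqref{eq:majorant}, the reversed form of Lemma~\ref{lem:compare}
applies with $A=F$. Together,
\[
\E_zX_\sigma\le\E_zX_{\tau_\sigma(F)}\le h_0^F(z)=\E_zX_{\tau_0(F)} .
\]
Since $F\subseteq B^0$, the rule $\tau_0(F)$ belongs to $\T(B^0)$, and so it is
optimal.
\end{proof}

\end{document}
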